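\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Vol}{Vol}

\begin{document}
\title{A short proof of normal approximation bounds \\ for functions of hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Wasserstein and Kolmogorov bounds of Houdr\'e and Kerchev for functions of a hidden Markov model with finitely many states and letters. Both follow, in a sharper form, from the tangent line inequality for convex functions. For an irreducible aperiodic hidden chain and emission laws comparable to the uniform law, we also recover their rates of normal approximation for covering processes and Voronoi approximation, without logarithmic factors. The geometric hypotheses are theirs, except that for isolated grains we assume that the difference sets of the grains have bounded volume. An example shows that some such assumption is necessary.
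\end{abstract}

\section{Introduction}

Let $Z=(Z_1,\ldots,Z_n)$ be a Markov chain on a finite set $\cS$, with initial law $\mu$ and transition matrix $P$. Given $Z$, let $X_1,\ldots,X_n$ be independent, with $X_k$ of law $m_{Z_k}$. The pair $(Z,X)$ is a hidden Markov model. We wish to compare a standardized statistic $W=f(X)$ with a standard normal variable $\cN$, in the distances
\[
d_K(W,\cN)=\sup_{t}|\PP(W\le t)-\Phi(t)|,\qquad
d_W(W,\cN)=\sup_{\ell}|\E\ell(W)-\E\ell(\cN)|,
\]
where $\Phi(t)=\PP(\cN\le t)$ and $\ell$ ranges over the $1$-Lipschitz functions.

For independent coordinates, Chatterjee~\cite{C} bounded $d_W$ in terms of resampling differences, and Lachi\`eze-Rey and Peccati~\cite{LRP} did the same for $d_K$. The main abstract result of Houdr\'e and Kerchev~\cite[Proposition 2.1]{HK} carries both bounds over to hidden Markov models. Its proof encodes the model by independent variables and then quotes those two theorems, which rest on a covariance identity and on separate Taylor estimates. The shortest earlier route to the Kolmogorov bound that we know of is the monotonicity argument of Shao and Zhang~\cite{SZ}, in the form given by Zhang~\cite[Section 4]{Z}; see also~\cite{SZ2}. It writes the error as an integral remainder, which is then estimated according to the sign of an antisymmetric weight.

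Here we prove the result of~\cite{HK} without quoting any normal approximation theorem. We multiply the tangent line inequality for a convex function by a nonnegative weight and take expectations. Since the solutions of Stein's equation are differences of convex functions, this one step treats both distances. There is no remainder to estimate and no splitting into cases.

Section~\ref{s:main} contains the whole proof of the main result. The remaining sections shorten the proofs of the two applications in~\cite{HK}. Section~\ref{s:bounds} reduces the error terms to a moment in which the hidden chain no longer appears, and Section~\ref{s:app} estimates that moment for covering processes and Voronoi approximation. Two assertions in those applications are false as printed, and we prove corrected forms: the bound for isolated grains needs a further hypothesis (Remark~\ref{r:iso}), and the bound on the $q$th Voronoi moment needs $q\ge2$ (Remark~\ref{r:q}).

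\section{Normal approximation via convexity}\label{s:main}

We first recall the notation of the perturbative approach. Let $R=(R_j)$ be a finite family of $|R|$ independent random variables, let $R'$ be an independent copy, and let $h$ be bounded and measurable. For a set $A$ of indices, $R^A$ is obtained from $R$ by substituting $R'_j$ for $R_j$ for all $j\in A$, and $R^j=R^{\{j\}}$. Put $\Delta_jh(R^A)=h(R^A)-h(R^{A\cup\{j\}})$ and, for proper subsets $A$ of the index set,
\begin{gather*}
T_A=\sum_{j\notin A}\Delta_jh(R)\,\Delta_jh(R^A),\qquad
T'_A=\sum_{j\notin A}\Delta_jh(R)\,|\Delta_jh(R^A)|,\\
\kappa_A=\frac{|A|!\,(|R|-|A|-1)!}{|R|!},\qquad
T=\sum_A\kappa_AT_A,\qquad T'=\sum_A\kappa_AT'_A .
\end{gather*}
This is the normalization of~\cite{HK}. Write $\cV=\Var\E[T|R]$ and $\cV'=\Var\E[T'|R]$.

For $j\notin A$, the weight $\kappa_A$ is the probability that $A$ is the set of predecessors of $j$ in a uniformly random ordering of the indices. Along each ordering the differences telescope. Hence, as in~\cite{C},
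\begin{equation}\label{e:tel}
\sum_{A\not\ni j}\kappa_A=1,\qquad
\sum_A\kappa_A\sum_{j\notin A}\Delta_jh(R^A)=h(R)-h(R').
\end{equation}

The main result is the following.

\begin{prop}\label{p:main}
Let $(Z,X)$ be a hidden Markov model with finite state space $\cS$ and finite alphabet $\mathcal A$. Let $W=f(X)$ satisfy $\E W=0$ and $\sigma^2=\E W^2>0$. There are independent $\cS\times\mathcal A$-valued variables $R=(R_0,\ldots,R_{|\cS|(n-1)})$ and a function $h$ such that $h(R)$ has the law of $W$, and
\begin{align}
d_W(W/\sigma,\cN)&\le\frac{\sqrt{\cV}}{2\sigma^2}+\frac1{2\sigma^3}\sum_j\E|\Delta_jh(R)|^3,\label{e:W}\\
d_K(W/\sigma,\cN)&\le\frac{\sqrt{\cV+\cV'}}{2\sigma^2}.\label{e:K}
\end{align}
Both inequalities hold, more generally, whenever $W=h(R)$ is a bounded centered function of finitely many independent variables and has variance $\sigma^2>0$.
\end{prop}

This implies~\cite[Proposition 2.1]{HK}, with the same $R$ and $h$. There the first term of~\eqref{e:W} is twice as large, and the bound on $d_K$ is $(\sqrt{\cV}+\sqrt{\cV'})/\sigma^2$ plus two nonnegative moment terms.

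\subsection{Construction of $R$}

We use the encoding of~\cite{HK}. Identify $\cS$ with $\{1,\ldots,|\cS|\}$ and take independent variables with
\[
\PP\big(R_0=(s,x)\big)=\mu(s)m_s(x),\qquad
\PP\big(R_{(i-1)|\cS|+s'}=(s,x)\big)=P(s',s)m_s(x)
\]
for $1\le i<n$ and $s'\in\cS$. Set $(Z_1,X_1)=R_0$ and $(Z_{i+1},X_{i+1})=R_{(i-1)|\cS|+Z_i}$. A path $(z,x)$ occurs exactly when $n$ specified coordinates of $R$ take specified values. Its probability is therefore $\mu(z_1)m_{z_1}(x_1)\prod_{i\ge2}P(z_{i-1},z_i)m_{z_i}(x_i)$, as required. Let $h(R)=f(X)$.

\subsection{Proof of~\eqref{e:W} and~\eqref{e:K}}

Let $W=h(R)$ be bounded and centered. By scaling, assume $\sigma=1$. All derivatives below are left derivatives.

\begin{lem}\label{l:convex}
For every convex $g:\mathbb R\to\mathbb R$,
\[
\big|\E[2Wg(W)-Tg'(W)]\big|\le\E[T'g'(W)].
\]
\end{lem}

\begin{proof}
Fix $j\notin A$, and put $W^j=h(R^j)$ and $D=\Delta_jh(R^A)$. By convexity,
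\[
g(W)-g(W^j)\le g'(W)\,\Delta_jh(R).
\]
Multiply by $|D|\pm D\ge0$ and take expectations. Swapping $R_j$ and $R'_j$ preserves the joint law, exchanges $W$ and $W^j$, and turns $D$ into $-D$. Hence
\[
\pm2\,\E[g(W)D]\le\E\big[g'(W)\,\Delta_jh(R)\,(|D|\pm D)\big].
\]
Now sum over $A$ and $j\notin A$ with the weights $\kappa_A$. The right side becomes $\E[(T'\pm T)g'(W)]$. By~\eqref{e:tel} the left side becomes $\pm2\E[Wg(W)]$, since $h(R')$ is centered and independent of $W$.
\end{proof}

The choices $g(x)=\pm x$ give $\E T'=0$ and $\E T=2$. So $\tau=\frac12\E[T|R]-1$ and $\tau'=\frac12\E[T'|R]$ are centered, with variances $\cV/4$ and $\cV'/4$, and the lemma reads
\begin{equation}\label{e:sand}
\E[(\tau-\tau')g'(W)]\le\E[Wg(W)-g'(W)]\le\E[(\tau+\tau')g'(W)].
\end{equation}

\begin{proof}[Proof of~\eqref{e:K}]
The function $M(x)=\Phi(x)/\Phi'(x)=\int_0^\infty e^{xs-s^2/2}\,ds$ is convex, with $M'(x)=xM(x)+1$ and $M'(-\infty)=0$. Let $g_t(x)$ equal $(1-\Phi(t))M(x)$ for $x\le t$ and $\Phi(t)M(-x)$ for $x\ge t$. This is the usual continuous solution of
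\[
g_t'(x)-xg_t(x)=\one_{x\le t}-\Phi(t).
\]
Its slope tends to $0$ at $\pm\infty$ and increases, apart from a jump of $-1$ at $t$. Therefore $g_t=u-v$, where $v(x)=(x-t)_+$ and $u=g_t+v$ are both convex with slopes in $[0,1]$.

For $g=u$ and for $g=v$, the middle term of~\eqref{e:sand} thus lies in the interval from $-\E(\tau-\tau')_-$ to $\E(\tau+\tau')_+$. The two values differ by $|\PP(W\le t)-\Phi(t)|$, which is consequently at most the length of that interval. As $\tau\pm\tau'$ are centered, this length is
\[
\tfrac12\E|\tau-\tau'|+\tfrac12\E|\tau+\tau'|=\E\max(|\tau|,|\tau'|)\le\tfrac12\sqrt{\cV+\cV'}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of~\eqref{e:W}]
For $1$-Lipschitz $\ell$, the equation $g'(x)-xg(x)=\ell(x)-\E\ell(\cN)$ has a solution such that $|g'|\le1$ and $g'$ is $2$-Lipschitz~\cite[Lemma 2.4]{CGS}. Apply~\eqref{e:sand} to the two convex functions $(x^2\pm g(x))/2$ and subtract:
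\[
|\E\ell(W)-\E\ell(\cN)|\le|\E[\tau g'(W)]|+2\E[\tau'W]\le\tfrac12\sqrt{\cV}+\E[T'W].
\]
With $D$ as in the lemma, the same swap and H\"older's inequality give
\[
\E\big[W\Delta_jh(R)\,|D|\big]=\tfrac12\E\big[(\Delta_jh(R))^2|D|\big]\le\tfrac12\E|\Delta_jh(R)|^3,
\]
because $D$ has the law of $\Delta_jh(R)$. By~\eqref{e:tel}, $\E[T'W]\le\frac12\sum_j\E|\Delta_jh(R)|^3$.
\end{proof}

This completes the proof of Proposition~\ref{p:main}.

\begin{rem}
It was already known that the moment terms can be dropped from the Kolmogorov bound; see~\cite[Remark 2.2]{HK} and~\cite{SZ,Z}. Lemma~\ref{l:convex} is the counterpart of Lemma~4.5 of~\cite{Z} combined with identity~(4.7) there, and the convexity of $u$ is the classical monotonicity of $xg_t(x)$ on which~\cite{SZ,Z} rely. What we add is the direct proof of the lemma and its use, in the form~\eqref{e:sand}, for both distances. In our notation the argument of~\cite{Z} gives $\E|\tau|+2\E|\tau'|$ in place of $\E\max(|\tau|,|\tau'|)$.
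\end{rem}

\section{Quantitative bounds for local functionals}\label{s:bounds}

From now on $P$ is irreducible and aperiodic, $\mu$ is arbitrary, and the $m_s$ are laws on a Polish space. The letters $c,C$ denote positive constants independent of $n$, and $[n]=\{1,\ldots,n\}$.

It is convenient to use one independent variable for each time step, and to separate transitions from emissions. Let $F_1$ be a constant random map $\cS\to\cS$ whose value has law $\mu$. For $k\ge2$, let $F_k:\cS\to\cS$ have independent values $F_k(s)$ with laws $P(s,\cdot)$. Let $Y_k=(Y_{k,s})_{s\in\cS}$ be any coupling of the laws $m_s$. Take all the $F_k$ and $Y_k$ independent, and set
\[
R_k=(F_k,Y_k),\qquad Z_k=F_k(Z_{k-1}),\qquad X_k=Y_{k,Z_k},\qquad k\in[n],
\]
with $Z_0$ arbitrary. This again realizes the model, and we write $f(X)=h(R)$.

Let $G_k=\{Y_{k,s},Y'_{k,s}:s\in\cS\}$. These sets are independent. Call $x\in G_1\times\cdots\times G_n$ \emph{admissible} if $x_k\in\{Y_{k,s}:s\in\cS\}$ for all but at most two $k$. The observations generated by $R^A$ are admissible whenever $|A|\le2$.

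We consider functionals of the form
\[
f(x)=\int\xi_y(x)\,\lambda(dy),
\]
where $\lambda$ is a finite measure and $\xi$ is jointly measurable with values in $[0,1]$. Let $J_y\subseteq[n]$ be a measurable function of $(y,Y,Y')$. We say that the sets $J_y$ \emph{localize} $f$ if, almost surely, for all $y$, we have $\xi_y(x)=\xi_y(x')$ whenever $x$ and $x'$ are admissible and agree on $J_y$. This is a form of stabilization, compare~\cite{LSY}. Put
\[
\Lambda_k=\int\one_{k\in J_y}\,|J_y|\,\lambda(dy),\qquad L_q=\max_k\|\Lambda_k\|_q .
\]

\begin{prop}\label{p:local}
Suppose that the sets $J_y$ localize $f$, and let $\sigma^2=\Var f(X)$. Then, for $q\ge2$,
\[
\|f(X)-\E f(X)\|_q\le C\sqrt n\,L_q,
\]
and, if $\sigma>0$,
\[
d_K\Big(\frac{f(X)-\E f(X)}{\sigma},\cN\Big)\le\frac{C\sqrt n\,L_4^2}{\sigma^2}.
\]
The constants depend only on $P$ and $q$.
\end{prop}

The proof passes through the second differences
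\[
\Delta_{ij}h=h(R)-h(R^i)-h(R^j)+h(R^{\{i,j\}}),\qquad
\Gamma_q=\max_i\Big\|\sum_{j=1}^n|\Delta_{ij}h|\Big\|_q .
\]
Note that $\Delta_{ii}h=\Delta_ih(R)$, so $\Gamma_q$ also controls the first differences.

\subsection{Bounds on $\Delta_{ij}h$}

\begin{lem}\label{l:diff}
If the sets $J_y$ localize $f$, then $\Gamma_q\le CL_q$ for $q\ge1$, with $C=C(P,q)$.
\end{lem}

\begin{proof}
We use coalescence of random maps, as in~\cite{PW}. Choose $b\ge1$ and $s_0$ with $P^b(s,s_0)>0$ for all $s$. For $1\le a\le b$, let $w_a(s)$ be a state $s'$ with $P(s,s')>0$, chosen with $P^{b-a}(s',s_0)>0$ whenever possible. Then $w_b\circ\cdots\circ w_1\equiv s_0$. Call $t\in\{b+1,\ldots,n\}$ a \emph{cut} if $F_{t-b+a}=F'_{t-b+a}=w_a$ for $1\le a\le b$. At a cut, the chain generated by any $R^A$ is in state $s_0$. So resampling $R_i$ changes the observations only on
\[
I_i=\{k\in[n]:k\ge i\text{ and there is no cut in }[i,k)\}.
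\]
The times $i+b,i+2b,\ldots$ are cuts independently, with a fixed positive probability. By the Cauchy--Schwarz inequality there is thus $\theta=\theta(P,q)\in(0,1)$ with
\[
\|\one_{k\in I_i}\one_{l\in I_j}\|_q\le C\theta^{|k-i|+|l-j|}.
\]

The contribution of $\xi_y$ to $\Delta_{ij}h$ is at most $2$ in absolute value, and it vanishes unless $J_y$ meets both $I_i$ and $I_j$. Hence
\[
|\Delta_{ij}h|\le2\sum_{k,l}\one_{k\in I_i}\one_{l\in I_j}\,\lambda\{y:k,l\in J_y\}.
\]
The sets $I_i$ are independent of $(Y,Y')$. Apply Minkowski's inequality conditionally on $(Y,Y')$, and sum first over $j$ and then over $l$. The conditional $L^q$ norm of $\sum_j|\Delta_{ij}h|$ is then at most $C\sum_k\theta^{|k-i|}\Lambda_k$, and this variable has $L^q$ norm at most $CL_q$.
\end{proof}

\subsection{Bounds on $\cV$ and $\cV'$}

The next lemma leads to a second order Poincar\'e inequality in the spirit of~\cite{C,LRP,LPS}. One estimate for matrices replaces the usual case analysis over triples of indices.

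\begin{lem}\label{l:var}
For every bounded function $h$ of $n$ independent variables, $\max(\cV,\cV')\le128\,n\Gamma_4^4$.
\end{lem}

\begin{proof}
Let $(b_{ij})$ be a nonnegative matrix with row sums $r_i$ and column sums $c_j$, and let $a_j\ge0$. The Cauchy--Schwarz inequality and two applications of H\"older's inequality give
\begin{align}
\sum_i\Big(\sum_jb_{ij}a_j\Big)^2&\le\sum_{i,j}b_{ij}r_ia_j^2
\le\Big(\sum_ir_i^4\Big)^{1/3}\Big(\sum_jc_ja_j^3\Big)^{2/3}\notag\\
&\le\Big(\sum_ir_i^4\Big)^{1/3}\Big(\sum_jc_j^4\Big)^{1/6}\Big(\sum_ja_j^4\Big)^{1/2}.\label{e:matrix}
\end{align}

Fix $A$, let $U$ be $T_A$ or $T'_A$, and put $u_j=\Delta_jh(R)$ and $v_j=\Delta_jh(R^A)$ for $j\notin A$. Let $\tilde R$ be a third independent copy of $R$, and let $\tilde\Delta_i$ be the difference operator that replaces $R_i$ by $\tilde R_i$. The identity $2(uv-\tilde u\tilde v)=(u-\tilde u)(v+\tilde v)+(v-\tilde v)(u+\tilde u)$ shows that $|\tilde\Delta_iU|$ is at most the average of
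\[
S_i=\sum_{j\notin A}\big(|\tilde\Delta_iu_j|\,|v_j|+|\tilde\Delta_iv_j|\,|u_j|\big)
\]
and of its image under the swap of $R_i$ and $\tilde R_i$. The Efron--Stein inequality~\cite[Theorem 3.1]{BLM} and Jensen's inequality therefore give
\[
\Var\E[U|R]\le\frac12\sum_i\E(\tilde\Delta_iU)^2\le\frac12\sum_i\E S_i^2 .
\]

Consider any row or column of the matrix $(|\tilde\Delta_iu_j|)$. Its diagonal entry, if present, has the form $|\tilde\Delta_jh(R)|$ and has $L^4$ norm at most $\Gamma_4$. So does the sum of its other entries, as one sees by exchanging the relevant $\tilde R_i$ with $R'_i$. All row and column sums thus have $L^4$ norm at most $2\Gamma_4$. The same holds for $(|\tilde\Delta_iv_j|)$: its rows $i\in A$ vanish, and swapping $R$ and $R'$ on $A$ turns its other rows into those of the first matrix. Also $\|u_j\|_4=\|v_j\|_4\le\Gamma_4$.

Apply~\eqref{e:matrix} to each of the two parts of $S_i$, and take expectations using H\"older's inequality. This yields $\Var\E[U|R]\le8\Gamma_4^4\sqrt{n(n-|A|)}$. The sets $A$ with $n-|A|=a$ have total weight $1/a$, so by Minkowski's inequality both $\sqrt{\cV}$ and $\sqrt{\cV'}$ are at most
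\[
\sqrt8\,\Gamma_4^2\,n^{1/4}\sum_{a=1}^na^{-3/4}\le4\sqrt{8n}\,\Gamma_4^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:local}]
The martingale differences $d_i=\E[\Delta_ih(R)|R_1,\ldots,R_i]$ sum to $h(R)-\E h(R)$, and $\|d_i\|_q\le\Gamma_q$. For $q\ge2$, Burkholder's inequality gives $\|\sum_id_i\|_q^2\le C_q\sum_i\|d_i\|_q^2$. The first claim now follows from Lemma~\ref{l:diff}. The second follows from~\eqref{e:K} and Lemmas~\ref{l:diff} and~\ref{l:var}.
\end{proof}

\section{Applications}\label{s:app}

We now treat Theorems~4.1 and~4.2 of~\cite{HK}. For independent uniform points these models are studied in~\cite{LRP}, and rates without logarithms for Voronoi approximation are obtained in~\cite{LSY}. We use the standard fact that a sum $N$ of independent indicators satisfies $\|N\|_q\le C_q(1+\E N)$.

\subsection{Covering process}

Let $E_n\subset\mathbb R^d$ be a cube of volume $n$, and let the $m_s$ be laws on $E_n$ with densities at most $c_M/n$. Given deterministic compact sets $K_1,\ldots,K_n$, the $k$th grain is $X_k+K_k$. Let $f_V$ be the volume of the part of $E_n$ covered by the grains. Let $f_I$ be the number of grains that meet no other grain inside $E_n$.

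\begin{thm}\label{t:cover}
Suppose either that $f=f_V$ and $\Vol(K_k)\le V$ for all $k$, or that $f=f_I$ and $\Vol(K_k-K_l)\le V$ for all $k\ne l$, where $K_k-K_l=\{x-y:x\in K_k,\,y\in K_l\}$. If $\Var f>0$, then
\[
d_K\Big(\frac{f-\E f}{\sqrt{\Var f}},\cN\Big)\le\frac{C\sqrt n}{\Var f},\qquad C=C(P,c_M,V).
\]
\end{thm}

\begin{proof}
By Proposition~\ref{p:local} it suffices to localize $f$ with $L_4\le C$. The sets $U_k=G_k+K_k$ are independent.

For $f_V$, let $\lambda$ be Lebesgue measure on $E_n$, let $\xi_y$ indicate that $y$ is covered, and take $J_y=\{k:y\in U_k\}$. Then
\[
\Lambda_k=\int_{U_k\cap E_n}\Big(1+\sum_{l\ne k}\one_{y\in U_l}\Big)dy .
\]
The integrand is independent of $U_k$, and it is bounded in $L^4$ because $\PP(y\in U_l)\le2|\cS|c_MV/n$. Since $\Vol(U_k)\le2|\cS|V$, Minkowski's inequality gives $L_4\le C$.

For $f_I$, let $\lambda$ be counting measure on $[n]$ and let $\xi_y$ indicate that grain $y$ is isolated. Join $k\ne l$ by an edge when $U_k\cap U_l\ne\emptyset$. Given $G_k$, this has probability at most $4|\cS|^2c_MV/n$. By removing leaves one at a time, any given tree with $r$ edges is present with probability at most $(C/n)^r$.

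Let $J_y$ consist of $y$ and its neighbors. Then $\Lambda_k$ counts the pairs $(y,l)$ with $y\in J_k$ and $l\in J_y$, and $\Lambda_k^4$ counts quadruples of such pairs. For $r\le8$, at most $Cn^r$ possible quadruples involve exactly $r$ indices other than $k$. Each is counted only if a certain connected graph on $r+1$ vertices is present, and hence a spanning tree of that graph. So $\E\Lambda_k^4\le C$.
\end{proof}

\begin{rem}\label{r:iso}
The hypothesis for $f_I$ holds for grains of bounded diameter. It serves only to make the probability that two grains meet $O(1/n)$. The proof in~\cite{HK} also uses this estimate, with a spanning tree count, although the statement there restricts only the volumes $\Vol(K_k)$.

That restriction does not suffice. Take independent uniform points in $[0,n]$, with $K_k=[0,1]$ for $k<n$ and $K_n=[0,1]\cup\{2,\ldots,n\}$. The last grain meets every grain with $X_n\le X_k\le n-1$, and none with $X_k<X_n-1$. A second moment computation gives $(f_I-e^{-2}X_n)/n\to0$ in $L^2$. So $\Var f_I$ has order $n^2$ and the standardized limit is uniform, whereas the bound printed in~\cite{HK} tends to zero.
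\end{rem}

\subsection{Voronoi set approximation}

Let $Q=[0,1]^d$, and let the $m_s$ have densities on $Q$ between constants $c_m>0$ and $c_M$. (The factor $1/n$ printed in this condition in~\cite{HK} must be omitted, since $m_s(Q)=1$.) Complements, neighborhoods and closed balls $B(x,r)$ are all taken within $Q$. Shrinking $Q$ towards $x\in Q$ shows that
\begin{equation}\label{e:ball}
\Vol B(x,r)\ge(r/\sqrt d)^d,\qquad 0\le r\le\sqrt d .
\end{equation}

Fix a compact $K\subseteq Q$. Let $\xi_y(x)$ indicate that the point $x_k$ nearest to $y$ lies in $K$, with ties broken by index. The volume of the Voronoi approximation of $K$ is $\varphi(x)=\int_Q\xi_y(x)\,dy$.

Let $\partial K$ be the set of $x\in Q$ such that every ball about $x$ meets both $K$ and $K^c$ in positive volume, and let $\partial K^r$ be its closed $r$-neighborhood. For $\beta>0$ put
\begin{gather*}
\gamma(K,r,\beta)=\int_{K^c\cap\partial K^r}\Big(\frac{\Vol(B(x,\beta r)\cap K)}{r^d}\Big)^2dx,\\
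\gamma(K,\beta)=\liminf_{r\to0}\frac{\gamma(K,r,\beta)+\gamma(K^c,r,\beta)}{\Vol(\partial K^r)}.
\end{gather*}
The weak rolling ball condition is that $\gamma(K,\beta)>0$ for some $\beta$.

\begin{thm}\label{t:vor}
Suppose that $\Vol(\partial K^r)\le S_+r^\alpha$ for all $r>0$, where $S_+,\alpha>0$. Then, for $q\ge2$ and $n\ge1$,
\begin{equation}\label{e:vmom}
\E|\varphi(X)-\E\varphi(X)|^q\le CS_+\,n^{-q/2-\alpha/d}.
\end{equation}
Suppose also that $\gamma(K,\beta)>0$ and that $\Vol(\partial K^r)\ge S_-r^\alpha$ for small $r$, where $S_->0$. Then, for large $n$,
\begin{equation}\label{e:vvar}
cS_-\gamma(K,\beta)\le n^{1+\alpha/d}\Var\varphi(X)\le CS_+,
\end{equation}
and, for all $n\ge1$,
\begin{equation}\label{e:vclt}
d_K\Big(\frac{\varphi(X)-\E\varphi(X)}{\sqrt{\Var\varphi(X)}},\cN\Big)\le C_K\,n^{-1/2+\alpha/(2d)}.
\end{equation}
Here $c$ and $C$ depend only on $P,c_m,c_M,d,\alpha,\beta,q$, while $C_K$ may also depend on $K$.
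\end{thm}

\begin{proof}
\emph{Localization.} Couple the $m_s$ so that, with probability $c_m$, all coordinates of $Y_k$ equal one uniform point of $Q$. Whenever the coordinates of $Y_k$ coincide, call their common value a \emph{pinned} point. Let $\rho(y)$ be the distance from $y$ to the third nearest pinned point, or $\sqrt d$ if there are fewer than three. An admissible $x$ omits at most two pinned points, so its point nearest to $y$ lies in $B_y=B(y,\rho(y))$. Set
\[
J_y=\{k:G_k\cap B_y\ne\emptyset\}\quad\text{if }B_y\cap\partial K\ne\emptyset,\qquad J_y=\emptyset\quad\text{otherwise}.
\]
These sets localize $\varphi$. This is clear in the first case. For the second, $Q\setminus\partial K$ is the disjoint union of two relatively open sets, contained up to null sets in $K$ and in $K^c$ respectively. Almost surely no $G_k$ meets these null sets. The connected set $B_y$ lies in one of the two open sets, so $\xi_y$ is constant on admissible configurations.

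\emph{Upper bounds.} Fix $k$, and define $\rho_k(y)\ge\rho(y)$ like $\rho(y)$, but ignoring the index $k$. For integers $t\ge0$, put $r_t=(t/n)^{1/d}$ and $N_t(y)=1+\#\{l\ne k:G_l\cap B(y,r_t)\ne\emptyset\}$. If $k\in J_y$ and $r_{t-1}\le\rho_k(y)<r_t$, then $|J_y|\le N_t(y)$, and some $p\in G_k$ lies in $B(y,r_t)\cap\partial K^{2r_t}$. Thus
\[
\Lambda_k\le\sum_{t\ge1}\sum_{p\in G_k}\one_{p\in\partial K^{2r_t}}\int_{B(p,r_t)}N_t(y)\,\one_{\rho_k(y)\ge r_{t-1}}\,dy .
\]
The event $\rho_k(y)\ge r$ requires that $r\le\sqrt d$ and that at most two of the other $n-1$ indices have a pinned point at distance less than $r$ from $y$. By~\eqref{e:ball} and the binomial tail bound, it has probability at most $Ce^{-cnr^d}$. Moreover $\|N_t(y)\|_{2q}\le Ct$. So the integrand, which is independent of $G_k$, has $L^q$ norm at most $Cte^{-ct}$. By Minkowski's inequality, applied conditionally on $G_k$ to each integral,
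\[
L_q\le C\sum_{t\ge1}(S_+r_t^\alpha)^{1/q}\,\frac tn\,te^{-ct}\le CS_+^{1/q}n^{-1-\alpha/(qd)}.
\]
Proposition~\ref{p:local} now gives~\eqref{e:vmom} and the upper bound in~\eqref{e:vvar}.

\emph{Lower bound.} As in~\cite{LRP,HK}, we project on single coordinates. The rolling ball condition forces $\Vol K>0$ and $\Vol K^c>0$. Let $n$ be large, and put $r=n^{-1/d}$, $\varepsilon=\beta r$ and $v=\frac12(\varepsilon/\sqrt d)^d$. Write $O(x)$ for whichever of $K$ and $K^c$ does not contain $x$, and let
\[
H=\{x\in Q:\Vol(B(x,2\varepsilon)\cap O(x))\ge v\}.
\]
If $w\in B(x,\varepsilon)\cap O(x)$, then $x\in H$ or $w\in H$. Indeed, $B(x,\varepsilon)$ has volume at least $2v$, lies within $2\varepsilon$ of both points, and is covered by $O(x)$ and $O(w)$. Hence
\[
\gamma(K,r,\beta)+\gamma(K^c,r,\beta)\le Cr^{-d}\int_Q\Vol(B(x,\varepsilon)\cap O(x))\,dx\le C\Vol H,
\]
and so $\Vol H\ge cS_-\gamma(K,\beta)n^{-\alpha/d}$.

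Condition on $Z$, which makes the points independent, and fix $k$. Let $u(x)$ be the conditional expectation of the change in $\varphi$ when $x$ is added to $(X_l)_{l\ne k}$. This change is always nonnegative for $x\in K$ and nonpositive for $x\in K^c$.

Let $x\in H$, and let $\eta$ be the radius of a Euclidean ball of volume $v/2$, so that $c\varepsilon\le\eta\le\varepsilon$. With probability at least $(n-1)c_m(v/2)(1-C/n)^{n-2}\ge c$, exactly one of the points $X_l$, $l\ne k$, lies in $B(x,4\varepsilon)$, and it lies in $(O(x)\cap B(x,2\varepsilon))\setminus B(x,\eta)$. On that event, adding $x$ transfers $B(x,\eta/2)$ from the cell of this point to the cell of $x$. By~\eqref{e:ball}, there is therefore a constant $a>0$ with $|u|\ge2a/n$ on $H$.

For any real $b$, it follows that $|u-b|\ge a/n$ throughout one of three sets: on $H$ if $|b|\le a/n$, on $K^c$ if $b>a/n$, and on $K$ if $b<-a/n$. Given $Z$, the variable $\E[\varphi(X)|Z,X_k]$ equals $u(X_k)$ plus a constant. Its conditional variance is thus at least $c_m(a/n)^2\min(\Vol H,\Vol K,\Vol K^c)$. After centering, these $n$ projections of $\varphi(X)$ are conditionally orthogonal, so
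\[
\Var\varphi(X)\ge\E\Var(\varphi(X)|Z)\ge\frac cn\min(\Vol H,\Vol K,\Vol K^c).
\]
For large $n$ this gives the lower bound in~\eqref{e:vvar}.

Finally, Proposition~\ref{p:local} and the estimate for $L_4$ bound the left side of~\eqref{e:vclt} by $CS_+^{1/2}n^{-3/2-\alpha/(2d)}/\Var\varphi(X)$. This proves~\eqref{e:vclt} for large $n$. For every $n$ the variance is positive, since $\varphi(X)$ takes each of the values $0$ and $1$ with positive probability. Enlarging $C_K$ covers the remaining $n$.
\end{proof}

\begin{rem}\label{r:q}
In~\cite{HK}, the bound~\eqref{e:vmom} is stated for all $q\ge1$, with an additional factor $(\ln n)^q$. It fails for $q<2$. If all the hypotheses hold with $\alpha<d$, as they do for a disc inside the unit square, then~\eqref{e:vvar} and~\eqref{e:vclt} show that the $q$th absolute central moment is at least of order $n^{-q/2-q\alpha/(2d)}$.
\end{rem}

\end{document}
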